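# The limit distribution of the structured elastic net on periodic grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured elastic net combines an $\ell^1$-penalty with the quadratic form of a graph Laplacian. Slawski, zu Castell and Tutz [*Ann. Appl. Stat.* **4** (2010) 1056–1080] obtained its limit distribution for a fixed number of features. We determine it explicitly when the features fill a periodic grid of dimension $d\ge2$ and may far outnumber the observations.

We assume squared loss, Gaussian errors and a stationary Gaussian design, uncorrelated if $d\ge4$. The smoothing length must diverge while staying small against the grid, the smoothing bias must be negligible, and the effective $\ell^1$-weight must be of the order of the standard error. For $d=2$, all but a vanishing fraction of the estimated coefficients then follow, asymptotically, the Bayesian lasso posterior given the true coefficient. For $d=3$ the limit density is the squared ground state of a Schrödinger operator, and for $d\ge4$ it is Gaussian. Formulas for false positive rates and for the estimation error follow. The proof rests on a quantitative lattice version of Parisi–Sourlas dimensional reduction, obtained by Gaussian integration by parts.

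## 1. Introduction

Let $y=X\beta^*+\varepsilon$, where $X$ is an $n\times p$ design matrix whose columns are indexed by the vertices of a graph with Laplacian $\Lambda$. Building on the lasso [Tibshirani (1996)] and the elastic net [Zou and Hastie (2005)], Slawski, zu Castell and Tutz (2010) proposed the structured elastic net

$$\widehat\beta=\operatorname*{argmin}_\beta\ \|y-X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2\,\beta^\top\Lambda\beta .\tag{1}$$

Pixel grids are among their main examples. On three-dimensional grids, the same estimator is used in neuroimaging under the name GraphNet [Grosenick et al. (2013)].

Their distribution theory follows Knight and Fu (2000) and keeps $p$ fixed. In that limit the Laplacian only contributes a bias term, so the averaging over neighbors that motivates (1) is invisible. They leave two matters open: how to quantify the uncertainty of $\widehat\beta$, and how the structure part of the penalty interacts with $\beta^*$.

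Later work on (1) and related penalties gives error bounds and conditions for sign consistency [Li and Li (2010); Hebiri and van de Geer (2011); Tran, Wei and Donnat (2022)]. Exact asymptotics for Gaussian designs reduce a regression problem to a denoising problem [Bayati and Montanari (2012); Thrampoulidis, Abbasi and Hassibi (2018); Berthier, Montanari and Nguyen (2020)]. For the lasso, the denoiser is soft thresholding, whose law is explicit. For (1), the denoiser is another optimization problem in $p$ coupled variables, and those results leave its law undetermined.

In this paper we determine that law on grids. For a two-dimensional grid, under the conditions of Section 2, the limit density of $\widehat\beta_j/s$ at a typical pixel $j$ is proportional to

$$\exp\{-\tfrac12(b-\beta_j^*/s)^2-\kappa|b|\},\tag{2}$$

where $s$ and $\kappa$ are explicit in terms of the model and the tuning parameters. This is the posterior of the one-dimensional Bayesian lasso [Park and Casella (2008)], with the true coefficient in place of the data.

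The mechanism is dimensional reduction, discovered by Parisi and Sourlas (1979): an elliptic equation driven by white noise in dimension $d$ produces a Gibbs measure in dimension $d-2$. After work of Klein, Landau and Perez (1984), it was proved for smooth convex potentials in the continuum by Albeverio, De Vecchi and Gubinelli (2020, 2021), using supersymmetry. For an orthogonal design and a constant signal, their theorem already predicts (2), if one disregards the lattice and the kink of $|b|$.

Our main contribution is the regression result, Theorem 1, which allows $p\gg n$ and nonconstant signals of unbounded strength. We also prove a nonasymptotic reduction for the lattice estimator itself, Theorem 2, without supersymmetry.

Section 2 describes the setting and Section 3 states the limit theorem. Section 4 gives its Bayesian interpretation, Section 5 draws consequences for selection and estimation, and Section 6 discusses the scope. The proofs are collected in the supplement at the end.

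## 2. Features on a grid

### 2.1. Setting

Fix $d\ge2$. The features are the $p=N^d$ vertices of the periodic grid $(\mathbb Z/N\mathbb Z)^d$, and $\beta^\top\Lambda\beta$ is the sum of $(\beta_j-\beta_{j'})^2$ over its edges. Limits are taken as $N\to\infty$, and $n,\sigma,\lambda_1,\lambda_2,\beta^*$ may depend on $N$.

We write $\|v\|_{\rm av}^2=\|v\|^2/p$, and $W_2$ for the quadratic Wasserstein distance. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

**(C.1)** The $n\ge2$ rows of $X$ are i.i.d. $N(0,\Sigma/n)$, and $\varepsilon\sim N(0,\sigma^2I)$, $\sigma>0$, is independent of $X$. The matrix $\Sigma$ is translation invariant, with eigenvalue $f(\omega)$ at frequency $\omega$. Here $f\ge0$ is a fixed continuous, even, periodic function with $f(0)=1$. If $d\ge4$, then $f\equiv1$.

For images and volumes, neighboring predictors may thus be correlated, and $\Sigma$ may be singular.

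### 2.2. Effective tuning parameters

For a *smoothing length* $\ell>0$, put

$$K=(I+\ell^2\Lambda)^{-1},\qquad \gamma=1-\frac{\operatorname{tr}(\Sigma K)}n,\qquad s^2=\frac{\sigma^2\operatorname{tr}K^2}{p}.$$

Thus $s$ is the standard error of the linear smoother $K$ under white noise. We parametrize (1) by

$$\lambda_2=\gamma\ell^2,\qquad \lambda_1=2\gamma\kappa s.\tag{3}$$

Where $\gamma>0$, the map $\ell\mapsto\gamma\ell^2$ increases strictly from $0$ to $\infty$. Every pair $\lambda_1\ge0$, $\lambda_2>0$ therefore corresponds to exactly one pair $(\kappa,\ell)$.

**(C.2)** $\kappa\ge0$ is fixed, $\ell\to\infty$ and $N/\ell\to\infty$.

**(C.3)** $\|(I-K)\beta^*\|_{\rm av}=o(s)$.

If $n=o(p)$, then $\gamma>0$ forces $\ell\to\infty$, however small $\lambda_2$ is. There is no separate condition on $n$. For $d=2$, one can meet (C.2) as soon as $n/\log p\to\infty$. Under (C.2),

$$s^2\sim\frac{\sigma^2}{4\pi\ell^2}\quad(d=2),\qquad s^2\sim\frac{\sigma^2}{8\pi\ell^3}\quad(d=3).\tag{4}$$

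Condition (C.3) is the usual undersmoothing condition. It holds for $\beta_j^*=As\,g(j/N)$ if $g$ is periodic and $C^2$ and $A=o(N^2/\ell^2)$. It also holds if $g$ is the indicator of a box and $A^2=o(N/\ell)$.

## 3. Limit distribution

For $\theta\in\mathbb R$, let

$$U_\theta(b)=\tfrac12(b-\theta)^2+\kappa|b|.$$

Define a law $Q_\theta$ on $\mathbb R$ according to the dimension.

- For $d=2$, it has density proportional to $e^{-U_\theta}$.
- For $d=3$, it has density $\psi^2$, where $\psi$ is the normalized eigenfunction for the lowest eigenvalue of $\mathcal S=-d^2/db^2+\tfrac12U_\theta$ on $L^2(\mathbb R)$.
- For $d\ge4$, it is $N(m_\theta,1)$, where $m_\theta+\kappa(2\Phi(m_\theta)-1)=\theta$.

Each law minimizes the expected lasso criterion $\int U_\theta\,dQ$ subject to a price for concentration. For $d=2$ one subtracts the entropy of $Q$. For $d=3$ one adds half its Fisher information. For $d\ge4$ one restricts $Q$ to translates of $N(0,1)$.

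**Theorem 1.** *Assume (C.1)–(C.3), and put $\theta_j=\beta_j^*/s$. Let $\varphi_1,\dots,\varphi_p:\mathbb R\to[-1,1]$ be nonrandom $1$-Lipschitz functions, which may depend on $N$. Then*

$$\frac1p\sum_j\Big|\mathrm E\,\varphi_j(\widehat\beta_j/s)-\int\varphi_j\,dQ_{\theta_j}\Big|\to0.\tag{5}$$

*Moreover, in probability,*

$$\frac1p\sum_j\Big\{\varphi_j(\widehat\beta_j/s)-\int\varphi_j\,dQ_{\theta_j}\Big\}\to0,\tag{6}$$

$$\frac{\|\widehat\beta-\beta^*\|_{\rm av}^2}{s^2}-\frac1p\sum_j\int(b-\theta_j)^2\,Q_{\theta_j}(db)\to0.\tag{7}$$

Statement (5) gives the sampling distribution at all but a vanishing fraction of the sites. Statement (6) says that the same laws appear in the histogram of a single fit.

## 4. Bayesian interpretation

The cases $d=2$ and $d=3$ come from one statement about Cartesian products of graphs. For any graph with Laplacian $\Lambda$, consider the orthogonal-design estimator

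$$\widetilde\beta=\operatorname*{argmin}_b\ \tfrac12\|z-b\|^2+\lambda\|b\|_1+\tfrac{\ell^2}2\,b^\top\Lambda b,\qquad z=\beta^*+\sigma\xi,\quad \xi\sim N(0,I).\tag{8}$$

Take the product of $\mathbb T=(\mathbb Z/N\mathbb Z)^2$ with an arbitrary graph $\mathcal F$ having $q$ vertices and nonnegative edge weights. Each $x\in\mathbb T$ carries a *fiber* $\widetilde\beta_x\in\mathbb R^q$. Suppose that $\beta_x^*=\theta\in\mathbb R^q$ for every $x$. The profile $\theta$ along the fiber is unrestricted.

Put $\tau=\sigma^2/(4\pi\ell^2)$ and

$$\Pi(db)\propto\exp\Big\{-\frac1\tau\Big(\tfrac12\|\theta-b\|^2+\lambda\|b\|_1+\tfrac{\ell^2}2\,b^\top\Lambda_{\mathcal F}b\Big)\Big\}\,db .$$

This is the posterior on $\mathcal F$ under the Laplace–Gaussian prior of Slawski, zu Castell and Tutz (2010), for noise variance $\tau$ and observed data $\theta$.

To fix a scale, let $M=I+\ell^2\Lambda_{\mathcal F}$, and let $P_t$ be its spectral projection for $[1,t]$. Choose $\rho>0$ such that

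$$\tau\,(P_t)_{ii}\le\rho^2\sqrt t\qquad\text{for all } i \text{ and all } t\ge1.\tag{9}$$

The choice $\rho^2=\tau$ is always admissible. For a cycle of length at least $\ell$, so is $\rho^2=2\tau/\ell$.

**Theorem 2.** *For every $\kappa_0$ there is a constant $C$, depending only on $\kappa_0$, with the following property. If $\lambda\le\kappa_0\rho$ and $N\ge\ell\ge C$, then for every $x\in\mathbb T$,*

$$q^{-1/2}\,W_2\big(\operatorname{law}(\widetilde\beta_x),\Pi\big)\le C\rho\,\big(\ell^{-1/18}+e^{-N/(4\ell)}\big).$$

A fiber of the posterior mode on $\mathbb T\times\mathcal F$ is therefore approximately a posterior draw on $\mathcal F$. The exponent $1/18$ has not been optimized.

## 5. Consequences

### 5.1. Feature selection

**Corollary 1.** *Assume (C.1)–(C.3).*

*(a) The fraction of sites with $\widehat\beta_j=0$ tends to zero in probability.*

*(b) Let $d=2$, and suppose that the fraction of sites with $\beta_j^*=0$ is bounded away from zero. For fixed $t\ge0$, the proportion of these sites with $|\widehat\beta_j|>ts$ tends in probability to $\bar\Phi(t+\kappa)/\bar\Phi(\kappa)$.*

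*(c) For $d=2$, $\theta\ge0$ and every $t$,*

$$\Phi^{-1}\big(Q_\theta(b>t)\big)\le\Phi^{-1}\big(Q_0(b>t)\big)+\theta,$$

*with equality if $\kappa=0$.*

In this regime, selection requires an additional threshold, and (b) calibrates that threshold for images. Part (c) concerns one-sided thresholding at a given smoothing length and false positive rate. It shows that the $\ell^1$-penalty does not raise the limiting sensitivity above that of generalized ridge regression, the case $\lambda_1=0$.

### 5.2. Estimation error

The $\ell^1$-penalty can reduce the estimation error, by an amount that depends on the dimension.

**Corollary 2.** *Assume (C.1)–(C.3). Suppose that the fraction of nonzero $\beta_j^*$ tends to $\epsilon\in(0,1)$, and that the smallest nonzero $|\beta_j^*|/s$ tends to infinity. Then, in probability,*

$$s^{-2}\|\widehat\beta-\beta^*\|_{\rm av}^2\to \mathcal R_d(\epsilon,\kappa)=\epsilon(1+\kappa^2)+(1-\epsilon)\,v_d(\kappa),$$

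*where $v_d(\kappa)=\int b^2\,dQ_0$. In particular, $v_2(\kappa)=1+\kappa^2-\kappa\phi(\kappa)/\bar\Phi(\kappa)$. As $\epsilon\to0$,*

$$\inf_\kappa\mathcal R_2\sim2\sqrt{2\epsilon},\qquad \inf_\kappa\mathcal R_3\asymp\epsilon^{1/4},\qquad \inf_\kappa\mathcal R_d=1\quad(d\ge4).$$

Here the value $1$ is the error of generalized ridge regression at the same smoothing length. For soft thresholding without smoothing, the corresponding factor is asymptotically $2\epsilon\log(1/\epsilon)$ [Donoho and Johnstone (1994)].

## 6. Discussion

Under our conditions, the structure part of the penalty changes how the $\ell^1$-part acts. Exact zeros give way to a continuous law, and the signal enters through its local value only. The design enters through $\gamma$.

The conditions matter. We do not treat $\kappa\to\infty$, which is needed for exact zeros on a positive fraction of the grid. Nor do we treat other losses, free boundaries, or predictors whose correlation range grows with $\ell$. The argument uses two translation-invariant directions and gives no formula for $d=1$. Finally, Theorem 2 involves a posterior at noiseless data, and it makes no claim about the coverage of credible sets.

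## Supplement: proofs

### A.1. Preliminaries

On any graph with nonnegative weights, $K$ is symmetric, has nonnegative entries and unit row sums, and satisfies $0\prec K\preceq I$. The optimality condition for (8) is

$$\widetilde\beta=Kz-\lambda K\varsigma,\qquad \varsigma\in\partial\|\widetilde\beta\|_1.\tag{10}$$

**Lemma 1.** *(a) The estimates for data $z$ and $z'$ satisfy $|\widetilde\beta-\widetilde\beta'|\le K|z-z'|$ componentwise.*

*(b) Let $v=a-\lambda K\varsigma$ and $v'=a'-\lambda K\varsigma'$, with $\varsigma\in\partial\|v\|_1$ and $\varsigma'\in\partial\|v'\|_1$. If $\delta=\|a-a'\|_{\rm av}$, then $\|v-v'\|_{\rm av}\le\delta+\sqrt{2\lambda\delta}$.*

*Proof.* (a) Put $w=\widetilde\beta-\widetilde\beta'$. The off-diagonal entries of $K^{-1}$ are nonpositive and subgradients are monotone. Hence $K^{-1}|w|\le\operatorname{sign}(w)K^{-1}w\le|z-z'|$. Now apply $K$.

(b) Put $g=\varsigma-\varsigma'$, so that $\|g\|_{\rm av}\le2$. Monotonicity gives $g^\top(v-v')\ge0$, that is, $\lambda g^\top Kg\le g^\top(a-a')$. As $K^2\preceq K$, we get $\|\lambda Kg\|_{\rm av}^2\le2\lambda\delta$. ∎

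On the $d$-dimensional grid, the eigenvalue of $\Lambda$ at frequency $\omega\in(-\pi,\pi]^d$ is $e(\omega)=2\sum_\mu(1-\cos\omega_\mu)$. It lies between $4|\omega|^2/\pi^2$ and $|\omega|^2$. Consequently, for $N\ge\ell$ and $t\ge1$,

$$p^{-1}\#\{\omega:\ell^2e(\omega)\le t\}\le(2\sqrt t/\ell)^d.\tag{11}$$

Put $\nu=(N/\ell)^d$. Under (C.2), $\nu^{-1}\operatorname{tr}K^2$ is an approximate Riemann sum for $(2\pi)^{-d}\int(1+|w|^2)^{-2}dw$. Dominated convergence gives (4). The same argument, with Fatou's lemma for the divergent integrals, gives

$$\frac{\operatorname{tr}(\Sigma K)}\nu\to\infty,\qquad \frac{\operatorname{tr}K^2(\Sigma^{1/2}-I)^2}{\operatorname{tr}K^2}\to0,\qquad\text{and}\qquad \frac{\operatorname{tr}K^2}\nu\to\infty\ \text{ if } d\ge4.\tag{12}$$

The next lemma is a Stein kernel bound of a known type; compare Ledoux, Nourdin and Peccati (2015) and Fathi and Mikulincer (2022).

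**Lemma 2.** *Let $\mathcal U$ be a $C^2$ function on a Euclidean space, with bounded Hessian and $\nabla^2\mathcal U\succeq I$. Let $\Gamma\propto e^{-\mathcal U/\tau}$. Let $Y,S$ be square integrable random vectors and $T$ a bounded random positive semidefinite matrix. Suppose that*

$$\mathrm E[S\cdot\nabla h(Y)]=\mathrm E\operatorname{tr}[T\,\nabla^2h(Y)]\qquad\text{for all }h\in C_c^\infty.$$

*Then*

$$W_2^2(\operatorname{law}Y,\Gamma)\le \mathrm E\|S-\nabla\mathcal U(Y)\|^2+2\tau^{-1}\,\mathrm E\|T-\tau I\|_F^2 .$$

*Proof.* By conditioning on $Y$ and Jensen's inequality, we may assume $S=S(Y)$ and $T=T(Y)$.

We use the superposition principle [Trevisan (2016), Theorem 2.5]: a narrowly continuous probability solution of a Fokker–Planck equation, with coefficients integrable against that solution, is the family of marginals of a solution of the associated martingale problem. On any finite time interval, it yields a weak solution of

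$$dY_t=-S(Y_t)\,dt+\sqrt{2T(Y_t)}\,dB_t$$

whose marginals all equal $\operatorname{law}Y$.

Drive $dY'_t=-\nabla\mathcal U(Y'_t)\,dt+\sqrt{2\tau}\,dB_t$ by the same Brownian motion, with an independent start distributed as $\Gamma$. Let $D(t)=\mathrm E\|Y_t-Y_t'\|^2$, and let $c$ denote the asserted bound. Itô's formula, strong convexity and $\|\sqrt T-\sqrt\tau I\|_F^2\le\tau^{-1}\|T-\tau I\|_F^2$ give $D'\le-D+c$. Therefore $W_2^2\le c+e^{-t}D(0)$ for every $t$. ∎

### A.2. Proof of Theorem 2

Rescale so that $\rho=1$. Constants $C$ depend only on $\kappa_0$. Set

$$\eta=\ell^{-1/18},\qquad\Omega=\ell^{4/9},\qquad P=P_\Omega,\qquad P^\perp=I-P,\qquad m=M^{-1}\theta .$$

Let $\Lambda_0$ be the Laplacian of $\mathbb T$. Operators on either factor act on the product in the natural way, so $K^{-1}=M+\ell^2\Lambda_0$.

By (9) and (11), the spectral measure of $K^{-1}$ at any site $j$ gives $[1,t]$ mass at most $\tau^{-1}\sqrt t\,\min(1,4t/\ell^2)$. Integrating against $2t^{-3}$ or $t^{-2}$, we obtain

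$$\sigma^2(K^2)_{jj}\le C,\qquad \sigma^2(P^\perp K^2)_{jj}\le C\Omega^{-1/2},\qquad \tau K_{jj}\le C/\ell.\tag{13}$$

Write $K_{00}$ for the $q\times q$ block at $x=0$. The same integration, with $K\preceq(I+\ell^2\Lambda_0)^{-1}$ for the first bound, gives

$$\|K_{00}\|\le C\ell^{-2}\log\ell,\qquad \tau\operatorname{tr}P\le q\Omega^{1/2},\qquad\tau\operatorname{tr}(P^\perp M^{-1})\le2q\Omega^{-1/2}.\tag{14}$$

**Step 1: smoothing the penalty.** Let $V=V_\eta$ be the convolution of $\lambda|\cdot|$ with a standard even mollifier supported in $[-\eta,\eta]$. Then $V$ is convex, $|V'|\le\lambda$, and $V'(t)=\lambda\operatorname{sign}t$ for $|t|\ge\eta$. Also $|V^{(k)}|\le C\eta^{1-k}$ for $k=2,3,4$. Put

$$\mathcal U(b)=\tfrac12b^\top Mb-\theta^\top b+\sum_iV(b_i),\qquad \Pi_\eta\propto e^{-\mathcal U/\tau}.$$

The smoothed estimator $u$ solves

$$\ell^2\Lambda_0u+\nabla\mathcal U(u)=\sigma\xi,\qquad\text{equivalently}\qquad u=m+K\big(\sigma\xi-V'(u)\big).\tag{15}$$

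We have $\|u-\widetilde\beta\|_\infty\le\eta$. Indeed, suppose that $u-\widetilde\beta$ has a maximum greater than $\eta$ at $j$. Then $V'(u_j)\ge\lambda\varsigma_j$, so $(K^{-1}(u-\widetilde\beta))_j\le0$. This is impossible at a positive maximum. Minima are treated symmetrically.

Likewise, $W_2(\Pi_\eta,\Pi)\le\eta\sqrt q$. To see this, run the stationary Langevin diffusions for $\Pi_\eta$ and $\Pi_{\eta'}$ with the same Brownian motion. Their difference $\delta_t$ is differentiable in $t$. Since $V_\eta'(a)\ge V'_{\eta'}(a')$ whenever $a-a'\ge\eta+\eta'$, and similarly with signs reversed, the maximum argument gives

$$\|\delta_t\|_\infty\le\max(\eta+\eta',e^{-t}\|\delta_0\|_\infty).$$

Let $t\to\infty$ and then $\eta'\to0$.

It remains to compare the fiber $u_0$ with $\Pi_\eta$. In Steps 2–6, $N$ is taken sufficiently large with all other parameters fixed.

**Step 2: increments.** Let $\partial_\mu$, $\mu=1,2$, be the forward differences on $\mathbb T$. The Gaussian field $\partial_\mu K\sigma\xi$ has covariance at most $\sigma^2\ell^{-2}K=4\pi\tau K$. By (13), its variances are at most $C/\ell$.

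Next, $K=\int_0^\infty e^{-t}e^{-t\ell^2\Lambda}dt$, and the heat semigroup factorizes over the directions. The heat kernel on $\mathbb Z$ at time $t$ is unimodal with maximum at most $C/\sqrt t$. Its increments therefore have $\ell^1$-norm at most $C/\sqrt t$, and periodization preserves this bound. Thus $\|\partial_\mu K\|_{\infty\to\infty}\le C/\ell$. By (15),

$$\|(\partial_\mu u)_j\|_{L^6}\le C\ell^{-1/2}\qquad\text{for every site }j.\tag{16}$$

**Step 3: two integrations by parts.** The map $\xi\mapsto u$ is smooth, with Jacobian $\sigma G$, where

$$G=\big(K^{-1}+\operatorname{diag}V''(u)\big)^{-1},\qquad 0\prec G\preceq K.$$

The matrix $G$ and its first derivatives in $\xi$ are bounded.

For a function $a$ on $\mathbb T$, a field $v$ and an operator $O$ on fields, write

$$\langle a,v\rangle=\sum_xa(x)v_x\in\mathbb R^q,\qquad O[a]=\sum_xO_{0x}\,a(x)\in\mathbb R^{q\times q}.$$

Let $F:\mathbb R^q\to\mathbb R^q$ be smooth, with $F$ and its Jacobian $DF$ bounded. Both are evaluated at $u_0$ below. For any nonrandom antisymmetric matrix $A$, Gaussian integration by parts gives

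$$\begin{aligned}\mathrm E[F\cdot\langle a,\sigma\xi\rangle]&=\sigma^2\,\mathrm E\operatorname{tr}\big(DF\;G[a]\big),\\ \mathrm E[F\cdot\langle a,GA\sigma\xi\rangle]&=-\sigma^2\,\mathrm E\operatorname{tr}\big(DF\,(GAG)[a]\big).\end{aligned}\tag{17}$$

In the second identity, the derivatives of $G$ cancel. They occur in the combinations $\sum_{k,l}A_{kl}\,\partial^2u_j/\partial\xi_k\partial\xi_l$, which vanish by antisymmetry. This identity takes the place of the supersymmetric Ward identities of the physics literature; see Rychkov (2023).

We use the central differences $(A_\mu v)_x=\frac12(v_{x+e_\mu}-v_{x-e_\mu})$. Give $\mathbb T$ coordinates $x_\mu\in(-N/2,N/2]$. Let $c(0)=\frac12$, $c(\pm1)=\frac14$, and $c=0$ otherwise. Define

$$\chi(x)=c(x_1)c(x_2),\qquad\chi_\mu(x)=-2x_\mu\chi(x).$$

Then

$$\Lambda_0\chi=A_1^\top\chi_1+A_2^\top\chi_2.\tag{18}$$

It suffices to check this in one dimension, where both sides equal $(-\frac14,0,\frac12,0,-\frac14)$ on $\{-2,\dots,2\}$.

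Now put

$$S=\langle\chi,\sigma\xi\rangle-\ell^2\sum_\mu\langle\chi_\mu,GA_\mu\sigma\xi\rangle,\qquad T=\sigma^2G[\chi]+\sigma^2\ell^2\sum_\mu(GA_\mu G)[\chi_\mu].$$

By (17),

$$\mathrm E[F\cdot S]=\mathrm E\operatorname{tr}(DF\;T).\tag{19}$$

**Step 4: $T$ is close to $\tau I$ on the range of $P$.** Regard $x_\mu$ as a multiplication operator. Then

$$G^{-1}x_\mu-x_\mu G^{-1}=-2\ell^2A_\mu+E_\mu ,$$

where $E_\mu$ is supported on the edges at which $x_\mu$ wraps around, and has entries of size $\ell^2N$. Multiply by $G$ on both sides. The block row of $x_\mu G$ at $x=0$ vanishes, so

$$\ell^2(GA_\mu G)[\chi_\mu]=-G[x_\mu^2\chi]+\tfrac12(GE_\mu G)[\chi_\mu].$$

The matrix $G^{-1}$ couples only neighbors. Its spectrum lies in a compact subset of $[1,\infty)$ that depends on neither $N$ nor $\xi$. A Neumann series shows that $G_{xy}$ decays exponentially in the distance from $x$ to $y$. Hence, uniformly in $\xi$ as $N\to\infty$,

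$$T=\sigma^2G[\widetilde\chi]+o(1),\qquad\widetilde\chi=(1-|x|^2)\chi .$$

The function $\widetilde\chi$ equals $\frac14$ at the origin, $-\frac1{16}$ at its four diagonal neighbors, and zero elsewhere. Let $\zeta$ be the mean-zero solution of $\Lambda_0\zeta=\widetilde\chi$. For $\omega\ne0$, its Fourier transform is

$$\widehat\zeta(\omega)=\frac{1-\cos\omega_1\cos\omega_2}{8(2-\cos\omega_1-\cos\omega_2)}\in[0,\tfrac18].$$

Therefore $\|\zeta\|\le\frac18$. As $N\to\infty$, $\zeta(0)$ tends to the average of $\widehat\zeta$ over $[-\pi,\pi]^2$. That average is $\frac1{16}$ times the potential kernel of planar simple random walk at $(1,1)$. The kernel equals $4/\pi$ there [Spitzer (1976), Section 15], so $\zeta(0)\to1/(4\pi)$.

Since $\ell^2\Lambda_0=G^{-1}-M-V''(u)$,

$$\sigma^2G[\widetilde\chi]=4\pi\tau\,\big\{\zeta(0)I-\big(G(M+V''(u))\big)[\zeta]\big\}.$$

The block row of $G$ at $0$ has norm at most $\|K_{00}\|^{1/2}$, because $G^2\preceq G\preceq K$. By (14), for large $N$,

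$$\|(T-\tau I)P\|\le C\tau\,(\Omega+\eta^{-1})\frac{\sqrt{\log\ell}}{\ell}\le C\tau\ell^{-1/2}.\tag{20}$$

**Step 5: $PS$ is close to $P\nabla\mathcal U(u_0)$.** Applying $A_\mu$ to (15) gives

$$GA_\mu\sigma\xi=A_\mu u+GR_\mu,\qquad R_\mu=A_\mu V'(u)-V''(u)A_\mu u .$$

Together with (15) and (18), this yields

$$S=\langle\chi,\nabla\mathcal U(u)\rangle-\ell^2\sum_\mu\langle\chi_\mu,GR_\mu\rangle.\tag{21}$$

Let $g(a,b)=V'(b)-V'(a)-V''(a)(b-a)$, applied componentwise. Then $R_\mu=-\partial_\mu^\top r+r'$, where

$$r_x=\tfrac12g(u_x,u_{x+e_\mu}),\qquad r'_x=\tfrac12\{g(u_{x-e_\mu},u_x)-g(u_x,u_{x-e_\mu})\}.$$

Taylor's formula gives $|g(a,b)|\le C\eta^{-2}|b-a|^2$. The error bound for the trapezoidal rule gives $|g(a,b)-g(b,a)|\le C\eta^{-3}|b-a|^3$. By (16), each coordinate of $r$ has $L^2$-norm at most $C\eta^{-2}\ell^{-1}$, and each coordinate of $r'$ has $L^2$-norm at most $C\eta^{-3}\ell^{-3/2}$.

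Because $\ell^2\Lambda_0\preceq G^{-1}$ and $I\preceq G^{-1}$,

$$\ell^2\|\Lambda_0^{1/2}GR_\mu\|\le\|r\|+\ell\|r'\|.$$

The field $GR_\mu$ is stationary on $\mathbb T$, and $|\widehat\chi_\mu(\omega)|^2\le\sin^2\omega_\mu\le e(\omega)$. Hence

$$\ell^4\,\mathrm E\|\langle\chi_\mu,GR_\mu\rangle\|^2\le\frac{\ell^4}{N^2}\,\mathrm E\|\Lambda_0^{1/2}GR_\mu\|^2\le Cq\,\eta^{-6}\ell^{-1}.$$

Finally, $\chi$ is a probability vector supported next to the origin, and $P\nabla\mathcal U$ is $(\Omega+C/\eta)$-Lipschitz. From (16) and (21),

$$\|PS-P\nabla\mathcal U(u_0)\|_{L^2}\le C\sqrt q\,(\Omega+\eta^{-3})\,\ell^{-1/2}\le C\sqrt q\,\eta.\tag{22}$$

**Step 6: comparison of the laws.** Let $w=u_0-m$, and let $w'=b-m$ with $b\sim\Pi_\eta$. We claim that

$$\mathrm E\|P^\perp w\|^2+\mathrm E\|P^\perp w'\|^2\le Cq\,\Omega^{-1/2}=Cq\,\eta^4.\tag{23}$$

For $w$, use (13), (15), stationarity and $\|P^\perp K\|\le1/\Omega$. For $w'$, integrate by parts against the vector field $P^\perp M^{-1}w'$. This gives

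$$\mathrm E\|P^\perp w'\|^2+\mathrm E\big[V'(b)\cdot P^\perp M^{-1}w'\big]=\tau\operatorname{tr}(P^\perp M^{-1}).$$

So $\mathrm E\|P^\perp w'\|^2\le2\tau\operatorname{tr}(P^\perp M^{-1})+\lambda^2q/\Omega^2$, and (14) proves the claim.

On the range of $P$, define $\mathcal U_P(a)=\mathcal U(m+a)$ and $\Gamma\propto e^{-\mathcal U_P/\tau}$. For every $v\in\mathbb R^q$,

$$\|P\nabla\mathcal U(m+v)-\nabla\mathcal U_P(Pv)\|\le C\eta^{-1}\|P^\perp v\|.\tag{24}$$

Take $F(b)=\nabla h(P(b-m))$ in (19). Lemma 2 then applies to $Pw$, $PS$ and the symmetric part of $PTP$. That matrix is positive semidefinite for $\ell\ge C$, by (20). Using (14), (20) and (22)–(24), we obtain

$$W_2^2(\operatorname{law}Pw,\Gamma)\le Cq\eta^2+Cq\,\Omega^{1/2}/\ell\le Cq\eta^2.$$

Lemma 2 also applies to $Pw'$, $P\nabla\mathcal U(b)$ and $\tau I$, and gives the same bound. By (23) and the triangle inequality,

$$W_2(\operatorname{law}u_0,\Pi_\eta)\le C\sqrt q\,\eta.$$

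**Step 7: arbitrary $N\ge\ell$.** Let $u'$ be the solution on a larger torus to which Step 6 applies. Let $u$ and $u'$ use the same noise on the box $|x|_\infty\le N_0$, where $N_0=\lfloor(N-1)/2\rfloor$. By (13) and (15), their difference $v$ satisfies $\mathrm Ev_j^2\le C$ on this box.

In the interior, $K^{-1}v+V'(u)-V'(u')=0$. Multiply by $v$ and use $\Lambda(v^2)\le2v\Lambda v$. This gives

$$(2+\ell^2\Lambda)\,\mathrm Ev^2\le0.$$

The function $\{\cosh(x_1/\ell)+\cosh(x_2/\ell)\}/\cosh(N_0/\ell)$ satisfies the reverse inequality, and it is at least $1$ on the boundary. By the maximum principle, $\mathrm E\|v_0\|^2\le Cq\,e^{-N/(2\ell)}$. Together with Steps 1 and 6, this proves Theorem 2. ∎

### A.3. Constant signals

We return to the $d$-dimensional grid and take $\lambda=\kappa s$ in (8). In this subsection and the next, we rescale so that $s=1$. Then $Z=K\sigma\xi$ is a stationary Gaussian field with unit variances.

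**Proposition 1.** *Assume (C.2), and let $\beta^*\equiv\theta$. Then $W_2(\operatorname{law}\widetilde\beta_j,Q_\theta)\to0$, uniformly for $\theta$ in compact sets. Moreover, for $\theta\ne0$,*

$$W_2\big(Q_\theta,N(\theta-\kappa\operatorname{sign}\theta,1)\big)\le2\kappa\,\bar\Phi(|\theta|-\kappa)^{1/2}.\tag{25}$$

*Proof.* By (10), $|\widetilde\beta_j-\theta-Z_j|\le\kappa$. So weak convergence implies convergence in $W_2$. By Lemma 1(a), the laws are $1$-Lipschitz in $\theta$, so pointwise convergence is locally uniform.

For $\theta>0$, we have $\widetilde\beta-(\theta-\kappa+Z)=\kappa K(\mathbf 1-\varsigma)$ and $\mathrm P(\varsigma_j\ne1)\le\bar\Phi(\theta-\kappa)$. This gives (25) in the limit, and $\theta<0$ is symmetric. It remains to identify the weak limit.

*Case $d=2$.* Apply Theorem 2 with $q=1$ and $\rho^2=\tau$. By (4), $\tau\to1$.

*Case $d=3$.* By (4), $\tau/(2\ell)\to1$. Lemma 1(b) and stationarity allow us to change $\sigma$ by a factor $1+o(1)$, so we may take $\tau=2\ell$ exactly. Apply Theorem 2 with $\mathcal F$ the cycle of length $N$ and $\rho=2$. Both laws are invariant under rotations of the cycle. It therefore suffices to find the limit of a single marginal of

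$$\Pi(db)\propto\exp\Big\{-\frac h2\sum_iU_\theta(b_i)-\frac1{4h}\sum_i(b_{i+1}-b_i)^2\Big\}\,db,\qquad h=1/\ell.$$

Introduce the positive transfer operator $\mathcal T=e^{-hU_\theta/4}\,e^{h\,d^2/db^2}\,e^{-hU_\theta/4}$. The marginal expectation of a bounded function $\varphi$ is $\operatorname{tr}(\varphi\mathcal T^N)/\operatorname{tr}\mathcal T^N$.

Let $k=\lceil\ell\rceil$. By Trotter's formula, $\mathcal T^k\to e^{-\mathcal S}$ strongly. If $B$ is a Brownian bridge of duration $kh$ with variance parameter $2$, then

$$\operatorname{tr}\mathcal T^k=(4\pi kh)^{-1/2}\,\mathrm E\int\exp\Big\{-\frac h2\sum_{i=1}^kU_\theta(v+B_{ih})\Big\}dv .$$

Shift $v$ by the average of the $B_{ih}$. By Jensen's inequality, the integrand is then at most $e^{-(v-\theta)^2/4}$. Dominated convergence and the Feynman–Kac formula give $\operatorname{tr}\mathcal T^k\to\operatorname{tr}e^{-\mathcal S}<\infty$.

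For positive operators, strong convergence together with convergence of traces implies convergence in trace norm [Simon (2005), Theorem 2.19]. The top eigenvalue of $e^{-\mathcal S}$ is simple, and $N/k\to\infty$. Hence $\mathcal T^N/\operatorname{tr}\mathcal T^N$ converges in trace norm to the projection onto $\psi$. The limit marginal has density $\psi^2$.

*Case $d\ge4$.* Put $v=m_\theta+Z$ and $g=\operatorname{sign}v-\mathrm E\operatorname{sign}v$. By the definition of $m_\theta$,

$$v=(\theta+Z+\kappa Kg)-\kappa K\operatorname{sign}v.$$

The correlations of $Z$ are nonnegative, so a Hermite expansion gives

$$\operatorname{cov}(g_j,g_{j'})\le\operatorname{cov}(Z_j,Z_{j'})=p\,(K^2)_{jj'}/\operatorname{tr}K^2.$$

Thus $\mathrm E\|Kg\|_{\rm av}^2\le\operatorname{tr}K^4/\operatorname{tr}K^2$. By (11), for every fixed $t\ge1$,

$$\operatorname{tr}K^4\le(2\sqrt t)^d\nu+t^{-2}\operatorname{tr}K^2.$$

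The ratio therefore tends to zero by (12). Lemma 1(b) and stationarity give $\mathrm E(\widetilde\beta_j-v_j)^2\to0$. ∎

### A.4. General signals

**Proposition 2.** *Under (C.2) and (C.3), with $s=1$,*

$$p^{-1}\sum_jW_2^2\big(\operatorname{law}\widetilde\beta_j,\ Q_{\beta_j^*}\big)\to0.$$

*Proof.* Write $a=\beta^*$ and $\delta=\|(I-K)a\|_{\rm av}\to0$. Fix $R\ge1$, and let $a'$ be $a$ clipped to $[-R,R]$. Let $\widetilde\beta'$ be the estimate for the signal $a'$ with the same noise, and $\varsigma'$ its subgradient.

Clipping is monotone and $1$-Lipschitz, so

$$\frac1p\sum_{j,k}K_{jk}(a'_j-a'_k)^2\le\frac2p\,a'^\top(I-K)a\le2R\delta.\tag{26}$$

By Lemma 1(a), $\widetilde\beta_j'$ is within $\sum_kK_{jk}|a'_k-a'_j|$ of the estimate at $j$ for the constant signal $a_j'$. Proposition 1 and (26) therefore prove the assertion for $a'$. From (26) we also get $\|(I-K)a'\|_{\rm av}\to0$.

Now put $v=\widetilde\beta'+a-a'$. If $|\widetilde\beta_j'-a_j'|<R$, then $\varsigma_j'\in\partial|v_j|$. By (10) and Chebyshev's inequality, the remaining sites have expected proportion at most $(1+\kappa+o(1))^2/R^2$. Modify $\varsigma'$ at those sites to obtain $\varsigma''\in\partial\|v\|_1$. Then

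$$v=\big\{Ka+Z+(I-K)(a-a')+\kappa K(\varsigma''-\varsigma')\big\}-\kappa K\varsigma''.$$

Comparing with (10) through Lemma 1(b), we obtain

$$\limsup\ \mathrm E\|(\widetilde\beta-a)-(\widetilde\beta'-a')\|_{\rm av}^2\le C_\kappa/R.$$

By (25), the laws $Q_{a_j}$ and $Q_{a_j'}$, shifted by $-a_j$ and $-a_j'$ respectively, are within $4\kappa\bar\Phi(R-\kappa)^{1/2}$ in $W_2$. Apply the triangle inequality and let $R\to\infty$. ∎

### A.5. Proof of Theorem 1

**Proposition 3.** *Assume (C.1)–(C.3). Then $\widehat\beta$ can be coupled with the estimator (8), taken with $\lambda=\kappa s$, so that $\|\widehat\beta-\widetilde\beta\|_{\rm av}=o_P(s)$.*

*Proof.* The high frequencies act as an additional ridge penalty, an idea used by Bartlett et al. (2020).

Put $D=\ell^2\Lambda$, and work in a common real eigenbasis of $D$ and $\Sigma$. The subscript $L$ refers to the $k$ modes whose $D$-eigenvalue is at most $\Omega$, and $H$ to the others. By (4), (11) and (12), we can let $\Omega\to\infty$ slowly enough that

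$$k=o(\operatorname{tr}\Sigma K),\qquad\|\Sigma_L-I\|\to0,\qquad k\Omega^{-2}=o(\operatorname{tr}K^2).\tag{27}$$

Since $\gamma>0$, we have $n>\operatorname{tr}\Sigma K$. Thus $n\to\infty$ and $k=o(n)$, and hence $\|X_L^\top X_L-I\|=o_P(1)$.

Write $X=X^\circ\Sigma^{1/2}$, where $X^\circ$ has i.i.d. $N(0,1/n)$ entries. For nonrandom $\Delta\succeq0$, Bernstein's inequality and a net of the unit sphere in $\mathbb R^n$ give the standard bound

$$\Big\|X^\circ\Delta X^{\circ\top}-\frac{\operatorname{tr}\Delta}nI\Big\|=O_P\Big(\|\Delta\|+\sqrt{\|\Delta\|\operatorname{tr}\Delta/n}\Big).\tag{28}$$

Define $Y=D_H^{-1}X_H^\top$ and $B=(\gamma I+X_HY)^{-1}$. By (27),

$$\operatorname{tr}(\Sigma_HD_H^{-1})=(1+o(1))\operatorname{tr}\Sigma K.$$

So (28) and the definition of $\gamma$ give $\|B-I\|=o_P(1)$. In particular, $\|Y\|^2\le\|X_HY\|/\Omega=o_P(1)$. A second application of (28), and Markov's inequality, give

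$$\|Y\|^2=O_P(\operatorname{tr}K^2/n+\Omega^{-2}),\qquad\|Y\|_F^2=O_P(\operatorname{tr}K^2).\tag{29}$$

The matrix $K_X=(X^\top X/\gamma+D)^{-1}$ exists almost surely, because $X\mathbf1\ne0$. For $v\in\mathbb R^n$ and $g\in\mathbb R^p$, let

$$b=b(v,g)=K_X(X^\top v/\gamma+g),\qquad r=(v-Xb)/\gamma.$$

Then $Db=X^\top r+g$. Eliminating $b_H$ yields

$$\begin{aligned}b_L&=(D_L+X_L^\top BX_L)^{-1}\{g_L+X_L^\top B(v-Y^\top g_H)\},\\ r&=B(v-Y^\top g_H-X_Lb_L),\\ b_H&=Yr+D_H^{-1}g_H .\end{aligned}\tag{30}$$

The inverse in the first line equals $K_L(I+o_P(1))$, with the error in operator norm.

Taking $v=0$ in (30), and using $\|K_H\|\le1/\Omega$, shows that $\|K_X-K\|=o_P(1)$. Taking $g=0$ gives

$$b_L=K_L(X_L^\top+E_1)v,\qquad b_H=Y(I+E_2+E_3)v .$$

The matrices $E_i$ depend only on $X$. The first two have norm $o_P(1)$. The third has norm $O_P(1)$ and rank at most $k$.

*Noise.* Take $v=\varepsilon$, and note that $Y-K_HX_H^\top=K_HY$. Given $X$, the expectation of $\|b(\varepsilon,0)-KX^\top\varepsilon\|^2$ is at most

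$$3\sigma^2\big\{\|E_1\|^2\operatorname{tr}K^2+(\|E_2\|^2+\Omega^{-2})\|Y\|_F^2+k\|Y\|^2\|E_3\|^2\big\}.$$

By (27) and (29), this is $o_P(\sigma^2\operatorname{tr}K^2)=o_P(ps^2)$.

Define $\xi=\sqrt n\,X^{\circ\top}\varepsilon/\|\varepsilon\|$, which is exactly $N(0,I_p)$. This is the coupling. We have $X^\top\varepsilon=\Sigma^{1/2}\xi\,\|\varepsilon\|/\sqrt n$, and $\|\varepsilon\|/(\sigma\sqrt n)\to1$ in probability. By (12),

$$\|b(\varepsilon,0)-K\sigma\xi\|_{\rm av}=o_P(s).$$

*Signal.* Put $a=(I-K)\beta^*=DK\beta^*$. Then

$$b(X\beta^*,0)=K\beta^*-K_Xa+b(Xa,0).$$

As $\|Xa\|=O_P(\|a\|)$, the last two terms have norm $O_P(\|a\|)$. By (C.3), this is $o_P(s\sqrt p)$.

*Conclusion.* By (3), the optimality condition for (1) reads

$$\widehat\beta=\{b(y,0)-\lambda(K_X-K)\varsigma\}-\lambda K\varsigma,\qquad\varsigma\in\partial\|\widehat\beta\|_1 .$$

The term in braces is within $o_P(s)$ of $K(\beta^*+\sigma\xi)$ in $\|\cdot\|_{\rm av}$. Lemma 1(b) finishes the proof. ∎

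Statement (5) follows from Propositions 2 and 3.

For (6) and (7), recall that the proximal map $z\mapsto\widetilde\beta$ is $1$-Lipschitz. By the Gaussian Poincaré inequality, both $p^{-1}\sum_j\varphi_j(\widetilde\beta_j/s)$ and $\|\widetilde\beta-\beta^*\|_{\rm av}/s$ have variance at most

$$\frac{\sigma^2}{ps^2}=\frac1{\operatorname{tr}K^2}\to0.$$

The second quantity has a bounded second moment, by (10) and (C.3). Proposition 2 identifies that second moment, and the mean of the first quantity, up to $o(1)$. Proposition 3 transfers both statements to $\widehat\beta$. ∎

### A.6. Proofs of the corollaries

*Corollary 1.* The laws $Q_\theta$ have no atoms and depend continuously on $\theta$. By (25), their mass near zero vanishes as $|\theta|\to\infty$. Hence $\sup_\theta Q_\theta([-\delta,\delta])\to0$ as $\delta\to0$. Applying (6) to tent functions gives (a).

For (b), the density of $Q_0$ is proportional to $\phi(|b|+\kappa)$. Apply (6) to Lipschitz approximations of the indicator of $\{|b|>t\}$, with $\varphi_j=0$ wherever $\beta_j^*\ne0$.

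For (c), the density of $Q_\theta$ is a log-concave function times $\phi$. By the contraction theorem of Caffarelli (2000), $Q_\theta$ is the law of $h(Z)$, with $Z\sim N(0,1)$ and $h$ increasing and $1$-Lipschitz. Write $Q_\theta(b>t)=\bar\Phi(z)$. Since $Z-h(Z)$ is nondecreasing in $Z$,

$$\frac{d}{d\theta}Q_\theta(b>t)=\operatorname{cov}\big(h(Z),1\{Z>z\}\big)\le\operatorname{cov}\big(Z,1\{Z>z\}\big)=\phi(z).$$

So $\Phi^{-1}(Q_\theta(b>t))$ has derivative at most $1$ in $\theta$. For $\kappa=0$ we have $Q_\theta=N(\theta,1)$, which gives equality. ∎

*Corollary 2.* The limit follows from (7) and (25).

For $d=2$, $v_2(\kappa)=\mathrm E[(Z-\kappa)^2\mid Z>\kappa]$. This gives the stated formula, and $v_2(\kappa)\sim2/\kappa^2$ as $\kappa\to\infty$. Since $v_2$ is continuous and positive, the infimum is asymptotic to $\min_\kappa(\epsilon\kappa^2+2/\kappa^2)=2\sqrt{2\epsilon}$.

For $d=3$, the Rayleigh principle says that $Q_0$ minimizes $\int U_0\,dQ+\frac12\mathcal I(Q)$, where $\mathcal I$ is the Fisher information. Comparison with $N(0,(1+\kappa)^{-2/3})$ bounds the minimum by $2(1+\kappa)^{2/3}$. The Cramér–Rao inequality then gives

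$$v_3(\kappa)\ge1/\mathcal I(Q_0)\ge\tfrac14(1+\kappa)^{-2/3}.$$

For $\kappa\ge1$, the same comparison gives $\int|b|\,dQ_0\le C\kappa^{-1/3}$. The law $Q_0$ is log-concave, being a weak limit of marginals of the log-concave laws $\Pi$. Its second moment is therefore at most a universal constant times the square of its first absolute moment. Thus $v_3(\kappa)\asymp\kappa^{-2/3}$ for $\kappa\ge1$. Balancing this against $\epsilon\kappa^2$ gives the order $\epsilon^{1/4}$.

For $d\ge4$, $m_0=0$. Hence $v_d\equiv1$ and $\mathcal R_d=1+\epsilon\kappa^2$. ∎
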